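# SHORT PROOFS FOR TIME AVERAGES OF BROWNIAN PROCESSES ON COMPACT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Said and Manton on Monte Carlo integration along a Brownian path. The setting is a driftless left invariant Brownian process in a compact connected Lie group, whose noise directions generate the Lie algebra. For continuous functions, time averages are shown to converge almost surely to the Haar integral, from every starting point. For smooth real functions, the paper obtains the exponential deviation bound with its original constants, the almost sure rate, and the central limit theorem, where a factor of 2 in the variance is corrected. No use is made of representation theory, hypoellipticity, transition densities or a general ergodic theorem.

*Keywords:* Compact Lie group; Brownian process; Ergodic property; Poisson equation

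*2020 Mathematics Subject Classification:* Primary 60J60; Secondary 60B15, 65C05

## 1. Introduction

### 1.1. Spectral and ergodic methods

The question considered here is how well the Haar integral of a function on a compact Lie group is approximated by its average along one Brownian path. Said and Manton [1] answer it in their Propositions 3 to 6, which give almost sure convergence, its rate, an exponential bound and a central limit theorem. These four statements make up the theorem proved below, as Propositions 2, 4 and 5. The separate results of [1] on numerical schemes are not considered.

Existing proofs of almost sure convergence pass through a larger theory. In [1], the generator is shown to be strictly negative in every nontrivial irreducible representation. Covariances of matrix elements are then estimated, and the Peter–Weyl theorem extends the result to other functions. Berger and Evans [2] treat general Lévy processes in metrisable compact groups. They prove ergodicity of a semiflow on path space, apply Birkhoff's theorem, and then remove the exceptional starting points. A third route is Harris recurrence, see Remark 11 of [2].

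The quantitative statements need more, namely a smooth solution of the Poisson equation. In [1] its construction is indicated formally, and its smoothness is attributed to ellipticity. When the noise directions do not span the Lie algebra, the generator is not elliptic, and the usual substitute is Hörmander's theorem [3]. Liao [4] derives exponential mixing from the resulting smooth density and its Fourier series. Hypoellipticity also underlies the analysis of time averages in [5].

Two short arguments replace these methods here. In Section 2, a single convolution shows that the constants and the range of the generator span a dense space, and this gives the ergodic property. In Section 3, the Poisson equation is solved by applying the energy inequality of the heat equation to right invariant derivatives.

Several ingredients are borrowed. The use of martingales to obtain a strong law from every starting point goes back to Breiman [6]. Proving density of coboundaries by duality is classical for uniquely ergodic maps, and smoothing an invariant measure by convolution is familiar from the Choquet–Deny equation. Estimates which lose finitely many derivatives are a standard tool for global regularity and solvability. They are usually applied to Fourier components, see [7, 8]. The martingale decomposition (4) is the one used in [1], and earlier by Bhattacharya [9]. The exponential martingale arguments of 3.2 and 3.3 are standard [10, 11]. The contribution of this paper is the shorter route, in particular the construction in 3.1.

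### 1.2. The process and its generator

Let $G$ be a compact connected Lie group, with dimension $d$, identity $e$ and Haar probability measure $\mu$. Its Lie algebra $\mathfrak g$ acts by left invariant vector fields,
$$Xu(x)=\frac{d}{ds}\Big|_{s=0}u(x\exp sX).$$
Functions are real valued. The almost sure limits below extend to complex functions by taking real and imaginary parts. Write $\bar u=\int_G u\,d\mu$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu)$.

Given $X_1,\dots,X_q\in\mathfrak g$ and a Brownian motion $B$ in $\mathbb R^q$ with covariance matrix $C$, let $W$ solve the Stratonovich equation
$$dW_t=\sum_{i=1}^q X_i(W_t)\circ dB^i_t,\qquad W_0=g\in G. \tag{1}$$
The time average of a continuous function $f$ is $\hat f_T=T^{-1}\int_0^T f(W_t)\,dt$. The only hypothesis is the following one, called (E2) in [1].

**(H)** The matrix $C$ is positive definite, and $X_1,\dots,X_q$ generate $\mathfrak g$ as a Lie algebra.

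Replacing $B$ by $C^{-1/2}B$ and $X_j$ by $\sum_i(C^{1/2})_{ij}X_i$ changes neither $W$ nor the span of the $X_i$. It is therefore assumed that $C$ is the identity. For smooth $u$, put
$$\mathcal Du=\frac12\sum_i X_i^2u,\qquad \Gamma(u)=\sum_i(X_iu)^2 .$$
Invariance of $\mu$ gives $\int_G Xu\,d\mu=0$ for $X\in\mathfrak g$. Consequently,
$$\int_G\mathcal Du\,d\mu=0,\qquad \int_G\Gamma(u)\,d\mu=-2\langle u,\mathcal Du\rangle. \tag{2}$$

Condition **(H)** is used in just one way. An iterated bracket of the $X_i$ expands into a linear combination of products of the $X_i$. Grouping these by their rightmost factor, every $X\in\mathfrak g$ can be written
$$X=A_1X_1+\dots+A_qX_q, \tag{3}$$
where the $A_i$ are differential operators with smooth coefficients. This has a well known consequence, compare [1, 4].

**Proposition 1.** *Under condition* **(H)**, *a smooth function $u$ with $\mathcal Du=0$ is constant.*

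*Proof.* By (2), $X_iu=0$ for all $i$. By (3), $Xu=0$ for all $X\in\mathfrak g$. Since $G$ is connected, $u$ is constant. ∎

Finally, for smooth $h$, Itô's formula reads
$$\int_0^T\mathcal Dh(W_t)\,dt=h(W_T)-h(g)-M_T,\qquad M_T=\sum_i\int_0^T X_ih(W_t)\,dB^i_t. \tag{4}$$
The continuous martingale $M$ has quadratic variation
$$[M]_T=\int_0^T\Gamma(h)(W_t)\,dt\le\|\Gamma(h)\|_\infty T. \tag{5}$$

## 2. The ergodic property by duality

For functions of the form $\mathcal Dh$, convergence of time averages can be read from (4). The following proof shows that no other functions need to be examined. The statement is Proposition 3 of [1].

**Proposition 2.** *Under condition* **(H)**, *for every continuous $f$ and every starting point $g$,*
$$\hat f_T\longrightarrow\bar f\quad\text{almost surely as }T\to\infty. \tag{6}$$

*Proof.* Fix $g$, and let $V$ be the linear space of continuous functions satisfying (6). It contains the constants. It is closed under uniform limits, because $|\hat f_T-\bar f|\le2\|f\|_\infty$.

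It also contains $f=\mathcal Dh$ for every smooth $h$. Indeed, (5) gives $\mathbb E\sum_n(M_{n^2}/n^2)^2<\infty$, so by (4), $\hat f_{n^2}\to0=\bar f$ almost surely. Between $n^2$ and $(n+1)^2$, the integral $T\hat f_T$ varies by at most $(2n+1)\|f\|_\infty$, and (6) follows.

By the Hahn–Banach and Riesz theorems, it remains to show that a finite signed measure $\nu$ annihilating $V$ is zero. For smooth $\varphi$, put $\varphi_x(y)=\varphi(yx^{-1})$ and consider the smooth function
$$u(x)=\int_G\varphi(yx^{-1})\,\nu(dy).$$
In the integrand, replacing $x$ by $x\exp sX_i$ has the same effect as replacing $y$ by $y\exp(-sX_i)$. Differentiating twice at $s=0$ and summing over $i$ gives
$$\mathcal Du(x)=\int_G\mathcal D\varphi_x\,d\nu=0 .$$
Thus $u$ is constant, by Proposition 1. Fubini's theorem and the invariance of $\mu$ now give
$$\int_G\varphi\,d\nu=u(e)=\bar u=\bar\varphi\,\nu(G)=0 .$$
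Since $\varphi$ is an arbitrary smooth function, $\nu=0$. ∎

## 3. Potentials, deviations and fluctuations

For smooth functions, density can be replaced by an exact representation $f-\bar f=\mathcal Dh$. This is Proposition 3. Propositions 4 and 5 then follow from the exponential martingale of $M$, with a real and an imaginary parameter respectively.

### 3.1. Construction of the potential

Hypoellipticity provides a gain of derivatives. No gain is needed here, since $f$ is already smooth. The proof below instead spends a fixed number of derivatives to obtain a decay factor $t^{-1/2}$, and does so three times.

Let $Y_1,\dots,Y_d$ be a basis of *right* invariant vector fields. These commute with the $X_i$. For a word $w=(j_1,\dots,j_k)$ of length $|w|=k\ge0$, write $Y^w=Y_{j_1}\cdots Y_{j_k}$. Since the $Y_j$ form a global frame, the usual $C^k$ and Sobolev norms may be taken to be
$$\|u\|_{C^k}=\max_{|w|\le k}\|Y^wu\|_\infty,\qquad \|u\|_{H^k}^2=\sum_{|w|\le k}\|Y^wu\|_2^2 .$$
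The ordinary Sobolev inequality on a compact manifold of dimension $d$ states that $\|u\|_{C^r}\le c\|u\|_{H^m}$ when $m>r+d/2$, see Chapter 4 of [12]. The letter $c$ stands for constants independent of $u$ and $t$.

**Proposition 3.** *Under condition* **(H)**, *for every smooth $f$ there is a unique smooth function $h$, called the potential of $f$, such that*
$$\mathcal Dh=f-\bar f,\qquad\bar h=0. \tag{7}$$

*Proof.* Uniqueness follows from Proposition 1. For existence, let $W^e$ be the process started at $e$. By left invariance of (1), the transition semigroup is
$$P_tu(x)=\mathbb E\,u(xW^e_t).$$
This formula shows that $P_t$ preserves smoothness and Haar integrals, contracts the supremum norm, and commutes with the $Y_j$.

For smooth $v$, taking expectations in (4) gives $P_sv-v=\int_0^sP_\tau\mathcal Dv\,d\tau$. With $v=u$ and then $v=P_tu$, this yields $\partial_tP_tu=P_t\mathcal Du=\mathcal DP_tu$. By (2), $\partial_t\|P_tu\|_2^2=-\sum_i\|X_iP_tu\|_2^2$, whence the energy inequality
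$$\sum_i\int_0^\infty\|X_iP_su\|_2^2\,ds\le\|u\|_2^2. \tag{8}$$

Now let $u$ be smooth with $\bar u=0$. Then $u$ vanishes somewhere, so $\|u\|_\infty$ is bounded by a constant times the supremum of its first derivatives. Apply (3) to a basis of $\mathfrak g$, let $r$ be the highest order of the operators $A_i$ which occur, and fix an integer $m>r+d/2$. It follows that
$$\|u\|_\infty^2\le c\sum_i\|X_iu\|_{C^r}^2\le c\sum_i\|X_iu\|_{H^m}^2. \tag{9}$$

The norm $\|P_su\|_\infty$ is nonincreasing in $s$, and $Y^wX_iP_s=X_iP_sY^w$. Using (9) for $P_su$ and then (8) for each $Y^wu$,
$$t\,\|P_tu\|_\infty^2\le\int_0^t\|P_su\|_\infty^2\,ds\le c\sum_{|w|\le m}\sum_i\int_0^t\|X_iP_sY^wu\|_2^2\,ds\le c\,\|u\|_{C^m}^2. \tag{10}$$
Every derivative $Y^wu$ also has zero integral, so (10) applies to it. Hence, for all $k\ge0$,
$$\|P_tu\|_{C^k}\le c\,t^{-1/2}\|u\|_{C^{k+m}} .$$
Since $P_t=(P_{t/3})^3$, this improves to
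$$\|P_tu\|_{C^k}\le c\,t^{-3/2}\|u\|_{C^{k+3m}}. \tag{11}$$

Take $u=f-\bar f$ and set $h=-\int_0^\infty P_tu\,dt$. By (11), together with $\|P_tu\|_{C^k}\le\|u\|_{C^k}$ for small $t$, the integral converges in every $C^k$. Thus $h$ is smooth, $\bar h=0$, and $\mathcal Dh=-\int_0^\infty\partial_tP_tu\,dt=u$. ∎

### 3.2. Deviation bound and almost sure rate

For the rest of this section, $h$ is the potential of a smooth function $f$, and $M$ is its martingale in (4). Then
$$\big|T(\hat f_T-\bar f)+M_T\big|\le2\|h\|_\infty. \tag{12}$$
Let $K>0$ be any constant such that $[M]_T\le KT$ almost surely for all $T$. By (5), every positive $K\ge\|\Gamma(h)\|_\infty$ is admissible. The next statement contains Propositions 4 and 5 of [1].

**Proposition 4.** *Assume condition* **(H)** *and let $f$ be smooth. For every starting point $g$, every $\epsilon>0$ and every positive $T\ge4\|h\|_\infty/\epsilon$,*
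$$\mathbb P\big(|\hat f_T-\bar f|>\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2T}{8K}\Big). \tag{13}$$
*Moreover, $\hat f_T-\bar f=O\big(\sqrt{(\log T)/T}\,\big)$ almost surely. In particular, $T^\alpha(\hat f_T-\bar f)\to0$ almost surely for every $\alpha<1/2$.*

*Proof.* For real $\lambda$, the process $\exp(\lambda M_t-\lambda^2[M]_t/2)$ is a positive local martingale starting at 1, so its expectation is at most 1. Hence $\mathbb E\exp(\lambda M_T)\le\exp(\lambda^2KT/2)$. Markov's inequality with $\lambda=\pm\epsilon/(2K)$ gives
$$\mathbb P\big(|M_T|>\epsilon T/2\big)\le2\exp\Big(-\frac{\epsilon^2T}{8K}\Big).$$
Since $2\|h\|_\infty\le\epsilon T/2$, inequality (13) follows from (12).

For large integers $n$, (13) applies with $T=n$ and $\epsilon=4\sqrt{K(\log n)/n}$, and its right hand side is $2n^{-2}$. The Borel–Cantelli lemma gives the rate along the integers. It extends to real $T$ because $T(\hat f_T-\bar f)$ is Lipschitz in $T$, with constant $2\|f\|_\infty$. ∎

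### 3.3. The Gaussian limit

The last statement is Proposition 6 of [1], with its variance corrected.

**Proposition 5.** *Assume condition* **(H)** *and let $f$ be smooth. For every starting point $g$, the law of $\sqrt T(\hat f_T-\bar f)$ converges weakly to $\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=\int_G\Gamma(h)\,d\mu=-2\langle h,f\rangle. \tag{14}$$

*Proof.* The two expressions in (14) agree by (2) and (7). Put $\ell_T=[M]_T/T$, so that $0\le\ell_T\le K$. Proposition 2, applied to $\Gamma(h)$, shows that $\ell_T\to\sigma^2$ almost surely.

For real $\theta$, the local martingale $\exp\big(\mathrm i\theta M_t/\sqrt T+\theta^2[M]_t/(2T)\big)$ is bounded on $[0,T]$. Its expectation at time $T$ is therefore 1, and so
$$\Big|e^{\theta^2\sigma^2/2}\,\mathbb E\,e^{\mathrm i\theta M_T/\sqrt T}-1\Big|\le\mathbb E\,\Big|e^{\theta^2\sigma^2/2}-e^{\theta^2\ell_T/2}\Big|.$$
The right hand side tends to zero by bounded convergence. Thus $M_T/\sqrt T$ converges in law to $\mathcal N(0,\sigma^2)$. This law is symmetric, and (12) completes the proof. ∎

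The variance printed in [1] is $-\langle h,f\rangle$, a factor of 2 having been lost between equations (11) and (27) of that paper. As a check, take standard Brownian motion on $\mathbb R/2\pi\mathbb Z$ and $f=\cos$. Then $h=-2\cos$, and (14) gives $\sigma^2=2$. This equals the integral over $\mathbb R$ of the stationary covariance $\frac12e^{-|t|/2}$, as it should.

## 4. Discussion

Besides basic probability and Itô calculus, the ergodic property required only duality in the space of continuous functions, and the potential required only the ordinary Sobolev inequality. Neither tool involves the process or the bracket condition. The latter entered solely through the algebraic identity (3), so degenerate and elliptic generators are handled by the same lines.

The group structure played no part in 3.2 and 3.3. On a compact connected Riemannian manifold without boundary, with normalised volume $\mu$, classical elliptic theory solves $\Delta h=f-\bar f$ for smooth $f$. For the diffusion generated by $\Delta$, inequality (12) holds with $[M]_T=2\int_0^T|\nabla h|^2(W_t)\,dt$. The proof of Proposition 4 then applies unchanged, and gives Proposition 9 of [1].

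The heavier methods recalled in 1.1 yield information which is not sought here. The theorem of [2] covers processes with jumps in compact groups which need not be Lie groups, and [4] gives exponential convergence of transition densities. For time averages of smooth functions along Brownian paths, the integrable decay (11) is enough.
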